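\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Vd}{\mathcal{V}_d}
\newcommand{\Vp}{\mathcal{V}_p}
\newcommand{\ld}{\underline{d}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of the Spectrum Theorem\\ for Wait-Less Online Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for online linear programming (OLP) usually price resources by re-solving linear programs (LPs) or by taking subgradient steps. Sun, Gao, Vitercik and Ye combined the two. Their algorithm re-solves once every $f$ of the $T$ periods, and their spectrum theorem bounds its regret plus constraint violation by $\Oh(\log(T/f)+\sqrt f)$. Their proof uses earlier convergence theorems for both kinds of prices and a nonlinear recursion for the inventory. We give a short proof that needs none of these. The main observation is that a re-solved price is exactly optimal for the population problem at a slightly different capacity. The re-solving batches then reduce to the triangle inequality, and one lemma handles both subgradient batches. Only textbook results are quoted.
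\end{abstract}

\section{Introduction}

In online linear programming, $T$ orders arrive one at a time. Each offers a payment for a bundle of resources and must be accepted or rejected on arrival. The standard policy keeps a vector of dual prices and accepts an order when its payment covers the price of its bundle. Prices obtained from an LP are accurate but expensive, while prices obtained from plain subgradient steps are cheap but less accurate.

Sun, Gao, Vitercik and Ye \cite{SGVY} solve an LP once every $f$ periods and take subgradient steps in the first and last batches. Their main result, the spectrum theorem, covers every $f$ from $1$ to $T$. Its proof occupies four appendices and draws on lemmas from four earlier papers. This suggests a question:
\begin{center}
\emph{Can the spectrum theorem be proved directly from its assumptions?}
\end{center}

\paragraph{Our contributions.} We give such a proof, for the same algorithm and performance metric.

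\begin{thm}[Informal version of Theorem~\ref{thm:main}]
For every $1\le f\le T$, the algorithm of \cite{SGVY} has worst-case expected regret plus violation $\Oh(\log(T/f)+\sqrt f)$.
\end{thm}

\noindent The proof has three ingredients.
\begin{itemize}[leftmargin=12pt]
\item \emph{Error moved to the capacity.} We do not estimate the distance between a sample price and a population price. We show that the sample price \emph{is} a population price, for a nearby capacity. This statement is deterministic, so it may be applied to a capacity that depends on the sample.
\item \emph{One measure of inventory error.} We track the distance from the inventory surplus to the cone of worthless leftovers. It accounts for both violation and waste, and it is subadditive.
\item \emph{One first-order lemma.} A subgradient run performs well if it starts near a price that is optimal for some nearby capacity. This covers the first batch and the last.
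\end{itemize}
Like the proof in \cite{SGVY}, ours takes the initial capacity to be interior to the box on which non-degeneracy is assumed. Remark~\ref{rem:boundary} discusses the boundary of that box.

\paragraph{Key Challenges.} Three features of the algorithm need care. First, the capacity given to each LP depends on the orders that define that LP. Second, the average remaining inventory of a non-binding resource drifts upward, so it does not stay near its initial value. The zero-drift identity used in \cite[Lemma~D.1]{SGVY} is available only for binding resources. Third, the last LP divides the inventory by the length of the last batch, which may be as small as $1$, so its price need not be accurate. The three ingredients address these points in order.

\subsection{Related Literature}

We know of no proof of the spectrum theorem other than the original. Table~\ref{tab} compares the two.

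\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs.\label{tab}}
\smallskip
\begin{tabular}{p{2.4cm}p{7.2cm}p{5.2cm}}
\toprule
Step & Sun et al.\ \cite{SGVY} & This paper\\
\midrule
Binding set & Quoted from \cite{LY} & Proved (Lemma~\ref{lem:stable})\\
LP prices & Quoted $\Oh(1/t)$ dual convergence theorem & Sum rule and the VC inequality\\
Inventory & Five-term expansion, then a nonlinear recursion & Triangle and Doob inequalities\\
First batch & Quoted from \cite{G24} & Lemma~\ref{lem:fo}\\
Last batch & Last-iterate rate and a quoted tail bound & Lemma~\ref{lem:fo} again\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{LP-based Methods.} Li and Ye \cite{LY} introduced the assumptions used here. They proved $\Oh(\log T\log\log T)$ regret for re-solving in every period, building on the inventory analysis of Jasin and Kumar \cite{JK}. The Lagrangian loss $\ell$ below and the stability of the binding set come from \cite{LY}. Bray \cite{Bray} obtained $\Oh(\log T)$. We borrow two of his ideas: treating the sample subgradient as an empirical process, and splitting the inventory into a drift and a martingale. Measuring a perturbed objective by the Lipschitz constant of the perturbation is classical in stochastic programming \cite{Sh,RS}. Ruan \cite{Ruan} shows that uniform convergence of one subgradient selection controls whole subdifferentials. The sum-rule step in Lemma~\ref{lem:lp} is an instance of that principle.

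\paragraph{First-order Methods.} Li, Sun and Ye \cite{LSY} and Balseiro, Lu and Mirrokni \cite{BLM} proved $\Oh(\sqrt T)$ bounds. Gao et al.\ \cite{G24,G25} bound both regret and violation through the endpoints of the price sequence, and we use their telescoping argument. Our estimate of the distance between those endpoints replaces their last-iterate analysis. Lyu \cite{Lyu} recently obtained $\Oh(\log T)$ regret without solving LPs. That result concerns a different algorithm and does not imply the spectrum theorem.

\paragraph{Delay in Decision-making.} Xu, Glynn and Ye \cite{XGY} obtain $\Oh(\log(T/f))$ regret when orders in the first and last batches may wait. Apart from \cite{SGVY}, theirs is the closest treatment of the intermediate batches. It assumes that every resource binds and quotes the uniform dual convergence theorem of \cite{Bray}.

\paragraph{Paper organization.} Section~\ref{sec:setup} fixes the model. Section~\ref{sec:alg} recalls the algorithm and states the results. The appendix contains the complete proof.

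\section{Problem Setup}\label{sec:setup}

The norm $\|\cdot\|$ is Euclidean and $\I$ is an indicator. Vector inequalities, $z^+=\max\{z,0\}$ and $z^-=(-z)^+$ are coordinatewise. The subscript $i$ always denotes a coordinate, and $e_i$ is the $i$th unit vector.

\subsection{OLP Formulation}

There are $m$ resources with initial inventory $b=Td$. Order $t$ offers $r_t\in\R$ for the bundle $a_t\in\R^m$, whose entries may have either sign. Given a price $p_t\ge0$ determined by the earlier orders, the decision is
\begin{equation}\label{eq:rule}
x_t=\I(r_t\ge a_t^\top p_t).
\end{equation}
The remaining inventory is $b_t=b-\sum_{l\le t}a_lx_l$, and the \emph{surplus} in period $t$ is $g_t=d-a_tx_t$.

For a generic order $(r,a)$ and a capacity $v\in\R^m$, define the dual objective and the mean consumption by
\[
F_v(p)=v^\top p+\E(r-a^\top p)^+,\qquad c(p)=\E[a\,\I(r\ge a^\top p)].
\]
We call $p$ \emph{optimal for $v$} if it minimizes $F_v$ over $p\ge0$. Let $p^*$ be optimal for $d$, and put $F^*=F_d(p^*)$. The function $F_v$ is convex, $v-c(p)$ is a subgradient at $p$, and
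\begin{equation}\label{eq:int}
F_v(p+y)-F_v(p)=\int_0^1\big(v-c(p+\theta y)\big)^\top y\,d\theta .
\end{equation}
Replacing $\E$ by the average over the first $t$ orders gives $\hat F_{v,t}$ and $\hat c_t$, which also satisfy \eqref{eq:int}.

\subsection{Performance Metrics}

Let $\mathrm{OPT}$ be the maximum of $\sum_t r_ty_t$ over $y\in[0,1]^T$ with $\sum_t a_ty_t\le b$. Following \cite{SGVY}, set
\[
\mathrm{Reg}=\mathrm{OPT}-\sum_{t=1}^T r_tx_t,\qquad \mathrm{Vio}=\|b_T^-\|,\qquad
\Delta_T=\sup_{\mathcal P\in\Xi}\E_{\mathcal P}[\mathrm{Reg}+\mathrm{Vio}].
\]
Here $\Xi$ is the family of distributions that satisfy the following assumptions with given constants.

\subsection{Assumptions and Auxiliary Results}

These are Assumptions 2.1 and 2.2 of \cite{SGVY}. Fix $0<\ld<\bar d$, and write $\Vd=[\ld,\bar d]^m$ and $\Vp=\{p\ge0:\|p\|\le\bar r/\ld\}$.

\begin{ass}[Boundedness]\label{ass:1}
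The orders are i.i.d.\ with law $\mathcal P$. Almost surely $|r|\le\bar r$ and $\|a\|_\infty\le\bar a$. The capacity $d$ lies in $\Vd$.
\end{ass}

\begin{ass}[Uniform Non-degeneracy]\label{ass:2}
There are $\lambda,\nu,\mu>0$ such that, whenever $v\in\Vd$ and $p_v$ is optimal for $v$:\footnote{It is equivalent to assume this at one optimal price for each $v$. Indeed, \eqref{eq:int} and \eqref{eq:growth} then give $F_v(p)\ge F_v(p_v)+\nu\lambda\|p-p_v\|^2/2$ on $\Vp$, so the optimal price is unique.}
\begin{enumerate}[label=(\alph*)]
\item $\E[aa^\top]\succeq\lambda I$;
\item for all $p\in\Vp$,
\[
\nu|a^\top(p-p_v)|\le\big|\mathbb P(r\ge a^\top p\mid a)-\mathbb P(r\ge a^\top p_v\mid a)\big|\le\mu|a^\top(p-p_v)|;
\]
\item for each $i$, $(p_v)_i=0$ if and only if $v_i>\E[a_i\I(r>a^\top p_v)]$.
\end{enumerate}
\end{ass}

The analysis in \cite{SGVY} takes place in a cube centered at $d$ and contained in $\Vd$ (see Lemma~A.1 there and the paragraph after it), and its bound depends on the radius of that cube. Li and Ye \cite{LY} likewise place $d$ in the open box. We keep this convention and write
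\begin{equation}\label{eq:eta}
\eta=\min_i\min\{d_i-\ld,\ \bar d-d_i\}>0 .
\end{equation}
The letter $C$ denotes a constant that may change from line to line. Constants depend only on $m,\bar r,\bar a,\ld,\bar d,\lambda,\nu,\mu,\eta$ and the learning-rate factors $\kappa_1,\kappa_2$ below.

We record two elementary bounds. First, $\|g_t\|$ and $\|d-c(p)\|$ are at most $G=\sqrt m(\bar a+\bar d)$. Second, comparison with $p=0$ shows that
\begin{equation}\label{eq:bdd}
\text{if $\min_i v_i>0$, then $F_v$ and $\hat F_{v,t}$ have minimizers over $p\ge0$, all of norm at most $\bar r/\min_i v_i$.}
\end{equation}

\section{Parallel Multi-Phase OLP Algorithm}\label{sec:alg}

\subsection{Algorithm Design}

\begin{alg}[Algorithm 1 of \cite{SGVY}]\label{alg}
Fix an integer $1\le f\le T$ and constants $\kappa_1,\kappa_2>0$. Let $k=\lfloor T/f\rfloor$ and $p_1=0$. Put $\alpha_t=\kappa_1f^{-1/2}$ for $t\le f$ and $\alpha_t=\kappa_2f^{-2/3}$ for $t>f$. In period $t$, decide by \eqref{eq:rule}. If $t<T$, update the price by the first rule that applies:
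\begin{enumerate}
\item If $f$ divides $t$ and $b_t\ge0$, let $p_{t+1}$ be any minimizer of $\hat F_{u,t}$ over $p\ge0$, where $u=b_t/(T-t)$.
\item If $t\le f$ or $t\ge kf$, let $p_{t+1}=(p_t-\alpha_tg_t)^+$.
\item Otherwise let $p_{t+1}=p_t$.
\end{enumerate}
\end{alg}

As in the text and analysis of \cite{SGVY}, the final ``else'' branch of their pseudocode is understood not to undo a subgradient step.

\subsection{Algorithm Analysis}

A policy can lose by accepting the wrong orders or by ending with the wrong inventory. The first loss is measured by
\[
\ell(p)=\E\Big[(r-a^\top p^*)\big(\I(r\ge a^\top p^*)-\I(r\ge a^\top p)\big)\Big].
\]
For every $p$ we have $0\le\ell(p)\le C$, and expanding the definition gives
\begin{equation}\label{eq:lag}
F^*-\E[r\,\I(r\ge a^\top p)]=\ell(p)+p^{*\top}(d-c(p)).
\end{equation}
The second loss is measured by
\[
\psi(z)=\operatorname{dist}(z,K),\qquad K=\{s\ge0:\ p^{*\top}s=0\}.
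\]
Since $K$ is a closed convex cone, $\psi$ is subadditive and positively homogeneous. Also
\begin{equation}\label{eq:psi}
\|z^-\|\le\psi(z)\le\|z\|,\qquad p^{*\top}z\le\|p^*\|\,\psi(z).
\end{equation}
Define the \emph{cost} of the periods $t_0+1,\dots,t_1$ by
\[
\Gamma(t_0,t_1)=\sum_{t=t_0+1}^{t_1}\ell(p_t)+\psi\Big(\sum_{t=t_0+1}^{t_1}g_t\Big).
\]
On every sample path,
\begin{equation}\label{eq:cost}
\Gamma(0,T)\le\Gamma(0,t)+\Gamma(t,T),\qquad 0\le\Gamma(t,T)\le C(T-t).
\end{equation}

The first result is a variant of \cite[Theorem 3.1]{SGVY}, and the second is \cite[Theorem 3.2]{SGVY}.

\begin{thm}[Performance Metric]\label{thm:dec}
Under Assumption~\ref{ass:1}, every policy of the form \eqref{eq:rule} satisfies $\E[\mathrm{Reg}+\mathrm{Vio}]\le(1+\bar r/\ld)\,\E\,\Gamma(0,T)$.
\end{thm}

\begin{thm}[Spectrum Theorem]\label{thm:main}
Under Assumptions~\ref{ass:1} and~\ref{ass:2} with the convention \eqref{eq:eta}, Algorithm~\ref{alg} satisfies, for all $1\le f\le T$,
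\[
\Delta_T\le C\big(\log(T/f)+\sqrt f\,\big).
\]
\end{thm}

\begin{rem}[Learning Rate]
The exponent $2/3$ plays no role. The proof allows any constant step size in $(0,\kappa_2f^{-1/2}]$ in the last batch.
\end{rem}

\begin{rem}[Boundary Capacities]\label{rem:boundary}
Sun et al.\ describe their setting as one in which $r$ given $a$ has a continuous distribution. In that case \eqref{eq:eta} can be dropped. For every $d\in\Vd$, the bound on $\E[\mathrm{Reg}+\mathrm{Vio}]$ holds with $\eta$ replaced by a positive margin determined by $\mathcal P$ and $d$, as the radius in \cite{SGVY} is. This is proved in Appendix~\ref{app:main}. A boundary capacity combined with atoms in the reward is covered neither by our proof nor by theirs.
\end{rem}

\paragraph{Technical Intuitions.} Let $u$ be the average remaining inventory at time $jf$. The re-solved price consumes $u$ per period, up to an element of $K$ and an error of order $(jf)^{-1/2}$. Adding elements of $K$ cannot increase $\psi$. So $\psi(u-d)$ grows only through these errors and sampling noise, which by time $jf$ contribute about $((k-j)f)^{-1/2}$. The loss $\ell$ is quadratic in both quantities. Batch $j$ therefore costs about $1/j+1/(k-j)$, and these costs sum to $\Oh(\log k)$.

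If the last batch has $n$ periods, its capacity may be off by about $\sqrt f/n$. The first-order lemma charges only $n$ times this error, which is $\sqrt f$ however small $n$ is.

\section{Conclusion and Discussion}

The spectrum theorem follows from one deterministic fact about re-solved prices, one estimate for subgradient runs, and the triangle inequality. Non-degeneracy enters only through Lemma~\ref{lem:stable}, so the bound holds for any bounded i.i.d.\ model that satisfies the conclusions of that lemma. We have not optimized constants. We also do not treat the warm-start remark of \cite{SGVY} or their second algorithm, which are not part of the theorem.

\begin{thebibliography}{99}\small
\bibitem{BLM} S.~Balseiro, H.~Lu and V.~Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Operations Research}, 2023. arXiv:2011.10124.
\bibitem{BLMa} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
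\bibitem{Bray} R.~L.~Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. \emph{Operations Research}, 2025. arXiv:1912.08917.
\bibitem{G25} W.~Gao, D.~Ge, C.~Sun, C.~Xue and Y.~Ye. Beyond $\Oh(\sqrt T)$ regret: Decoupling learning and decision-making in online linear programming. arXiv:2501.02761, 2025.
\bibitem{G24} W.~Gao, C.~Sun, C.~Xue and Y.~Ye. Decoupling learning and decision-making: Breaking the $\Oh(\sqrt T)$ barrier in online resource allocation with first-order methods. \emph{ICML}, 2024.
\bibitem{JK} S.~Jasin and S.~Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. \emph{Mathematics of Operations Research}, 2012.
\bibitem{LSY} X.~Li, C.~Sun and Y.~Ye. Simple and fast algorithm for binary integer and online linear programming. \emph{NeurIPS}, 2020. arXiv:2003.02513.
\bibitem{LY} X.~Li and Y.~Ye. Online linear programming: Dual convergence, new algorithms, and regret bounds. \emph{Operations Research}, 2022. arXiv:1909.05499.
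\bibitem{Lyu} J.~Lyu. Resource-adaptive stochastic gradient descent for online linear programming without re-solving. arXiv:2609.28263, 2026.
\bibitem{RS} W.~R\"omisch and R.~Schultz. Lipschitz stability for stochastic programs with complete recourse. \emph{SIAM Journal on Optimization}, 6:531--547, 1996.
\bibitem{Ruan} F.~Ruan. On the uniform convergence of subdifferentials in stochastic optimization and learning. arXiv:2405.10289, 2024.
\bibitem{Sh} A.~Shapiro. Quantitative stability in stochastic programming. \emph{Mathematical Programming}, 67:99--108, 1994.
\bibitem{SGVY} J.~Sun, W.~Gao, E.~Vitercik and Y.~Ye. Wait-less offline tuning and re-solving for online decision making. \emph{ICML}, 2025. arXiv:2412.09594.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.
\bibitem{XGY} H.~Xu, P.~W.~Glynn and Y.~Ye. Online linear programming with batching. arXiv:2408.00310, 2024.
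\end{thebibliography}

\newpage
\appendix
\part*{Appendix}

\paragraph{Structure of the Appendix.} Section~\ref{app:prim} analyzes one LP solve and one subgradient run. Section~\ref{app:mid} treats the re-solving batches. Section~\ref{app:main} proves the results of Section~\ref{sec:alg}. Section~\ref{app:aux} deduces the one statistical estimate from textbook results.

\section{Primary Results and Properties}\label{app:prim}

\subsection{Preliminary Results}

Put $\sigma=\nu\lambda$ and $L=\mu m\bar a^2$.

\begin{lem}[Stability]\label{lem:stable}
Let $\delta=\min\{1,\ \ld/2,\ \eta/L,\ \eta/(3+3L/\sigma)\}$.
\begin{enumerate}[label=(\roman*)]
\item Every positive coordinate of $p^*$ is at least $\delta$.
\item If $\|v-d\|\le2\delta$ and $p$ is optimal for $v$, then
\[
p\perp K,\qquad v-c(p)\in K,\qquad \ell(p)\le\|v-d\|^2/\sigma .
\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
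The probability $\mathbb P(r\ge y\mid a)$ is nonincreasing in $y$. Conditioning on $a$ and using Assumption~\ref{ass:2}(a,b) therefore gives, for $v\in\Vd$ and $p\in\Vp$,
\begin{equation}\label{eq:growth}
(p-p_v)^\top(c(p_v)-c(p))\ge\sigma\|p-p_v\|^2,\qquad \|c(p)-c(p_v)\|\le L\|p-p_v\|.
\end{equation}

\emph{Step 1: complementary slackness.} Let $p$ be optimal for $v$, where $\|v-d\|<\eta$. By \eqref{eq:bdd}, $\|p\|<\bar r/\ld$. So \eqref{eq:growth} shows that $c$, restricted to the orthant, is continuous at $p$. Put $s=v-c(p)$. By \eqref{eq:int}, the derivative of $F_v$ at $p$ in a feasible direction $y$ is $s^\top y$, and this must be nonnegative. Taking $y=e_i$ and $y=-p$ gives $s\ge0$ and $p^\top s=0$. In particular, this holds for $p^*$ and $s^*=d-c(p^*)$.

\emph{Step 2: $Lp_i^*+s_i^*\ge\eta$ for every $i$.} Suppose this fails for some $i$. Obtain $p$ and $s$ from $p^*$ and $s^*$ by setting the $i$th coordinates to zero, and let $v=c(p)+s$. Then $\|v-d\|\le Lp_i^*+s_i^*<\eta$. The price $p$ is optimal for $v$, because the subgradient $s$ is nonnegative and orthogonal to $p$. For $\theta>0$ and either sign of $a_i$,
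\[
a_i\,\I\big(r\ge a^\top(p+\theta e_i)\big)\le a_i\,\I(r>a^\top p).
\]
Take expectations and let $\theta\downarrow0$, using the continuity from Step 1. This gives $v_i=c_i(p)\le\E[a_i\I(r>a^\top p)]$. Since $p_i=0$, this contradicts Assumption~\ref{ass:2}(c).

\emph{Step 3: conclusion.} By Steps 1 and 2, each $i$ has either $p_i^*\ge\eta/L$ and $s_i^*=0$, or $p_i^*=0$ and $s_i^*\ge\eta$. This proves (i).

Take $v$ and $p$ as in (ii), and let $s=v-c(p)$. Step 1 gives $(p-p^*)^\top(s-s^*)=-p^\top s^*-p^{*\top}s\le0$. Together with \eqref{eq:growth} at capacity $d$, this yields
\begin{equation}\label{eq:mono}
\sigma\|p-p^*\|^2\le(p-p^*)^\top(c(p^*)-c(p))\le(p-p^*)^\top(d-v).
\end{equation}
Hence $\|p-p^*\|\le\|v-d\|/\sigma<\eta/L$ and $\|s-s^*\|\le(1+L/\sigma)\|v-d\|<\eta$. If $p_i^*>0$, it follows that $p_i>0$ and so $s_i=0$. If $p_i^*=0$, it follows that $s_i>0$ and so $p_i=0$. Thus $s\in K$ and $p\perp K$.

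Finally, $(r-a^\top p)\big(\I(r\ge a^\top p^*)-\I(r\ge a^\top p)\big)\le0$ pointwise. So $\ell(p)$ is at most the middle term of \eqref{eq:mono}, which is at most $\|v-d\|^2/\sigma$.
\end{proof}

\subsection{LP-based Analysis}

Let $\eps_t=\sup_{p\ge0}\|\hat c_t(p)-c(p)\|$. Lemma~\ref{lem:vc} shows that $\E\eps_t^2\le C/t$. The next lemma holds for each fixed sample, so $u$ may depend on the sample in any way.

\begin{lem}[Re-solved Price]\label{lem:lp}
Suppose $w=\psi(u-d)\le\delta$. Then $\min_iu_i\ge\ld/2$. Every minimizer $q$ of $\hat F_{u,t}$ over $p\ge0$ has $\|q\|\le2\bar r/\ld$ and is optimal for some capacity $v$, with
\[
\|v-d\|\le w+C_0\eps_t,\qquad \psi(u-c(q))\le C_0\eps_t,\qquad \ell(q)\le C(w^2+\eps_t^2).
\]
Here $C_0=1+G/\delta$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
The bounds on $u$ and $q$ follow from \eqref{eq:psi} and \eqref{eq:bdd}.

If $\eps_t>\delta$, take $v=c(q)$. Then $q$ is optimal for $v$, since $0$ is a subgradient. The three left-hand sides are at most $G$, $\delta+G$ and $C$, so the inequalities hold.

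Now let $\eps_t\le\delta$. By \eqref{eq:int}, $\hat F_{u,t}-F_u$ is $\eps_t$-Lipschitz on the orthant. Hence $q$ minimizes $F_u(p)+\eps_t\|p-q\|$ over $p\ge0$. The subdifferential of the second term at $q$ is the ball of radius $\eps_t$. By the sum rule, there is therefore $h$ with $\|h\|\le\eps_t$ such that $q$ minimizes $F_u(p)+h^\top p$ over $p\ge0$. In other words, $q$ is optimal for $u+h$.

Write $u+h=v+s$ with $s\in K$ and $\|v-d\|=\psi(u+h-d)\le w+\eps_t\le2\delta$. Let $p$ be optimal for $v$. Lemma~\ref{lem:stable} gives $s^\top p=0$, so
\[
F_v(q)\le F_{v+s}(q)\le F_{v+s}(p)=F_v(p).
\]
Thus $q$ is optimal for $v$. Lemma~\ref{lem:stable}, applied to $q$, gives $\ell(q)\le(w+\eps_t)^2/\sigma$ and $v-c(q)\in K$. Hence $u+h-c(q)\in K$, and $\psi(u-c(q))\le\|h\|\le\eps_t$.
\end{proof}

\subsection{First-order Analysis}

\begin{lem}[Subgradient Run]\label{lem:fo}
Let $p_1=q\ge0$ be fixed, with $\|q\|\le2\bar r/\ld$. Let $p_{t+1}=(p_t-\alpha g_t)^+$ for $t<n$, where $\alpha>0$. If $\bar p$ is optimal for some $v\in\R^m$, then
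\[
\E\,\Gamma(0,n)\le C\Big(\frac{\|q-\bar p\|}{\alpha}+n\|v-d\|+\sqrt n+\alpha n\Big).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:fo}]
For this proof, define $p_{n+1}$ by the same update. Put $\gamma=\|v-d\|$, $z=\sum_{t\le n}g_t$ and $D=\E\|p_{n+1}-q\|/\alpha$. Projection is nonexpansive, so for every $p\ge0$,
\begin{equation}\label{eq:step}
\|p_{t+1}-p\|^2\le\|p_t-p\|^2-2\alpha g_t^\top(p_t-p)+\alpha^2G^2 .
\end{equation}
Given the past, $g_t$ has mean $d-c(p_t)$.

\emph{Bounding $D$.} By convexity, $(v-c(p_t))^\top(p_t-\bar p)\ge F_v(p_t)-F_v(\bar p)\ge0$. Hence $(d-c(p_t))^\top(p_t-\bar p)\ge-\gamma\|p_t-\bar p\|$. With $y_t=(\E\|p_t-\bar p\|^2)^{1/2}$, inequality \eqref{eq:step} gives $y_{t+1}^2\le(y_t+\alpha\gamma)^2+\alpha^2G^2$. By induction, $y_{t+1}\le y_1+\alpha\gamma t+\alpha G\sqrt t$. Therefore
\begin{equation}\label{eq:D}
D\le(y_1+y_{n+1})/\alpha\le2\|q-\bar p\|/\alpha+\gamma n+G\sqrt n .
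\end{equation}

\emph{Bounding the cost by $D$.} Summing $p_{t+1}\ge p_t-\alpha g_t$ gives $z\ge(q-p_{n+1})/\alpha$, so $\E\|z^-\|\le D$. The mean reward at price $p$ equals $F_d(p)-p^\top(d-c(p))$, and $F_d(p)\ge F^*$. Using \eqref{eq:lag} and then \eqref{eq:step} with $p=0$, we obtain
\[
\E\Big[\sum_{t\le n}\ell(p_t)+p^{*\top}z\Big]\le\E\sum_{t\le n}p_t^\top g_t
\le\frac{\|q\|^2-\E\|p_{n+1}\|^2}{2\alpha}+\frac{\alpha nG^2}{2}\le\|q\|D+\frac{\alpha nG^2}{2}.
\]
The last step uses $\|q\|^2-\|p\|^2\le2q^\top(q-p)$. Adding $\E\,p^{*\top}z^-\le\|p^*\|D$ shows that the nonnegative quantities $\sum_t\ell(p_t)$ and $p^{*\top}z^+$ both have mean at most $C(D+\alpha n)$.

Setting to zero the coordinates of $z^+$ with $p_i^*>0$ produces a point of $K$. So Lemma~\ref{lem:stable}(i) gives $\psi(z)\le\|z^-\|+p^{*\top}z^+/\delta$. Hence $\E\,\Gamma(0,n)\le C(D+\alpha n)$, and \eqref{eq:D} finishes the proof.
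\end{proof}

\section{Analysis of the Re-solving Batches}\label{app:mid}

For $1\le j\le k$, describe the state at time $jf$ by
\[
n_j=T-jf,\qquad z_j=\sum_{t\le jf}g_t=b_{jf}-n_jd .
\]
Note that $(k-j)f\le n_j<(k-j+1)f$. When $n_j>0$, also put
\[
u_j=b_{jf}/n_j,\qquad w_j=\psi(u_j-d)=\psi(z_j)/n_j,\qquad q_j=p_{jf+1}.
\]
Let $\tau$ be the first $j<k$ with $w_j>\delta$, and let $\tau=k$ if there is none. All sums over batch indices start at $1$.

For $j<k$, the price equals $q_j$ throughout periods $jf+1,\dots,(j+1)f$, whether or not an LP was solved. Write the consumption in these periods as $fc(q_j)+\xi_j$. Given the first $jf$ orders, $\xi_j$ is a sum of $f$ independent centered vectors. So the $\xi_j$ are martingale differences with $\E\|\xi_j\|^2\le m\bar a^2f$. For $1\le j<k$, define the nondecreasing sequence
\[
Y_j=C_0\sum_{l<j}\frac{f\eps_{lf}}{n_{l+1}}+\max_{j'\le j}\Big\|\sum_{l<j'}\frac{\xi_l}{n_{l+1}}\Big\| .
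\]

\begin{lem}[Accumulated Error]\label{lem:Y}
For $1\le j<k$, we have $\E Y_j^2\le C/(f(k-j))$.
\end{lem}

\begin{thm}[Cost of the First $\tau$ Batches]\label{thm:mid}
We have $\E\,\Gamma(0,\tau f)\le C(\sqrt f+\log k)$.
\end{thm}

\begin{proof}[Proof of Lemma~\ref{lem:Y}]
Let $N=k-1$. For $l<j$ we have $n_{l+1}\ge(N-l)f$ and $N-l\ge k-j$. By Minkowski's inequality and Lemma~\ref{lem:vc}, the first term of $Y_j$ has $L^2$ norm at most
\[
\sum_{l<j}\frac{C}{\sqrt{lf}\,(N-l)}\le\frac{C}{\sqrt{f(k-j)}}\sum_{l<N}\frac1{\sqrt{l(N-l)}}\le\frac{4C}{\sqrt{f(k-j)}} .
\]
The last step uses $(l(N-l))^{-1/2}\le N^{-1/2}\big(l^{-1/2}+(N-l)^{-1/2}\big)$. By Doob's $L^2$ maximal inequality, the second term has second moment at most
\[
4\sum_{l<j}\frac{m\bar a^2f}{(N-l)^2f^2}\le\frac{8m\bar a^2}{f(k-j)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mid}]
Lemma~\ref{lem:fo} with $q=0$, $\bar p=p^*$, $v=d$ and $\alpha=\kappa_1f^{-1/2}$ gives $\E\,\Gamma(0,f)\le C\sqrt f$. Define
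\[
S=\Gamma(0,f)+f\sum_{j<k}\big(Y_j^2+\eps_{jf}^2\big).
\]
By Lemmas~\ref{lem:Y} and~\ref{lem:vc}, $\E S\le C(\sqrt f+\log k)$. On each sample path, we compare $S$ with
\[
\Gamma(0,\tau f)=\sum_{t\le f}\ell(p_t)+f\sum_{j<\tau}\ell(q_j)+\psi(z_\tau).
\]
If $\tau=1$, this is $\Gamma(0,f)\le S$. So assume $\tau>1$. Then $w_1\le\delta\le1$ and $n_1w_1=\psi(z_1)\le S$. The first sum is at most $S$.

\emph{Inventory.} For $j<k$ we have $b_{(j+1)f}=n_ju_j-fc(q_j)-\xi_j$, that is,
\begin{equation}\label{eq:dyn}
z_{j+1}=n_{j+1}(u_j-d)+f\big(u_j-c(q_j)\big)-\xi_j .
\end{equation}
Dividing by $n_{j+1}$ and iterating gives, for $j<k$,
\[
u_j-d=(u_1-d)+\sum_{l<j}\frac{f\,(u_l-c(q_l))}{n_{l+1}}-\sum_{l<j}\frac{\xi_l}{n_{l+1}} .
\]
For $l<\tau$, Lemma~\ref{lem:lp} shows that $b_{lf}\ge0$. So the LP is solved at time $lf$, and the lemma applies to $q_l$. In particular, $\psi(u_l-c(q_l))\le C_0\eps_{lf}$. Applying $\psi$ to the last display gives, for $j\le\min\{\tau,k-1\}$,
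\begin{equation}\label{eq:w}
w_j\le w_1+Y_j,\qquad\text{and hence}\qquad w_j^2\le2w_1+2Y_j^2 .
\end{equation}

\emph{The second sum.} By Lemma~\ref{lem:lp}, \eqref{eq:w} and $(k-1)f\le n_1$,
\[
f\sum_{j<\tau}\ell(q_j)\le Cf\sum_{j<k}\big(w_1+Y_j^2+\eps_{jf}^2\big)\le CS .
\]

\emph{The term $\psi(z_\tau)$.} If $\tau<k$, then $w_\tau>\delta$ and $n_\tau\le2(k-\tau)f$. Since $Y_j$ is nondecreasing, \eqref{eq:w} gives
\[
\psi(z_\tau)=n_\tau w_\tau\le\frac{n_\tau w_\tau^2}{\delta}\le\frac2\delta\Big(n_1w_1+2f\sum_{j=\tau}^{k-1}Y_j^2\Big)\le CS .
\]
If $\tau=k$, apply $\psi$ to \eqref{eq:dyn} with $j=k-1$. By \eqref{eq:w} and $n_k<f\le n_1$,
\[
\psi(z_k)\le S+fY_{k-1}+C_0f\eps_{(k-1)f}+\|\xi_{k-1}\| .
\]
Each of the last three terms is nonnegative and has mean at most $C\sqrt f$. Taking expectations proves the theorem.
\end{proof}

\section{Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:dec}}

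Weak duality gives $\mathrm{OPT}\le b^\top p^*+\sum_t(r_t-a_t^\top p^*)^+$, and the right side has mean $TF^*$. Since $b_T=\sum_tg_t$, identity \eqref{eq:lag} yields
\[
\E[\mathrm{Reg}+\mathrm{Vio}]\le\E\Big[\sum_{t\le T}\ell(p_t)+p^{*\top}b_T+\|b_T^-\|\Big].
\]
Now use \eqref{eq:psi} and $\|p^*\|\le\bar r/\ld$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We bound the cost after time $\tau f$. The event $\mathcal G=\{\tau=k,\ \psi(z_k)<\delta n_k\}$ is determined by the first $kf$ orders.

Off $\mathcal G$ we have $\delta n_\tau\le\psi(z_\tau)$, whether $\tau<k$ or $\tau=k$. So \eqref{eq:cost} gives $\Gamma(\tau f,T)\le C\psi(z_\tau)$.

On $\mathcal G$ we have $0<n_k<f$ and $w_k<\delta$. By Lemma~\ref{lem:lp}, the LP is solved at time $kf$, $\|q_k\|\le2\bar r/\ld$, and $q_k$ is optimal for some $v$ with
\[
n_k\|v-d\|\le\psi(z_k)+C_0f\eps_{kf}.
\]
The remaining $n_k$ periods form a subgradient run from $q_k$, on fresh orders, with step size at most $\kappa_2f^{-1/2}$. Condition on the first $kf$ orders and apply Lemma~\ref{lem:fo} with $\bar p=q=q_k$. The conditional mean of $\Gamma(kf,T)$ is then at most $C(\psi(z_k)+f\eps_{kf}+\sqrt f)$.

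Now $\psi(z_\tau)\le\Gamma(0,\tau f)$ and $\E[f\eps_{kf}]\le C\sqrt f$. So \eqref{eq:cost} and Theorem~\ref{thm:mid} give
\[
\E\,\Gamma(0,T)\le C\,\E\,\Gamma(0,\tau f)+C\sqrt f\le C\big(\log(T/f)+\sqrt f\,\big).
\]
The constant is the same for all $\mathcal P\in\Xi$, and Theorem~\ref{thm:dec} gives the result. \qed

\subsection{Proof of Remark~\ref{rem:boundary}}

Assumption~\ref{ass:2} and \eqref{eq:eta} were used only in Lemma~\ref{lem:stable}, so it suffices to recheck that lemma. Suppose $r$ given $a$ has no atoms. Then $c$ is continuous, so the complementary slackness of Step 1 holds at every optimal price. Moreover $\E r^+<\bar r$, and Assumption~\ref{ass:2}(c) at $d$ gives $Lp_i^*+s_i^*>0$ for all $i$. Choose
\[
0<\eta<\min\Big\{\min_i\,(Lp_i^*+s_i^*),\ \ld\,(1-\E r^+/\bar r)\Big\}.
\]
The claim of Step 2 holds by this choice. If $\|v-d\|<\eta$ and $p$ is optimal for $v$, then $(\ld-\eta)\|p\|\le F_v(0)=\E r^+$, so $p\in\Vp$. Step 3 uses \eqref{eq:growth} only at capacity $d$, and it applies unchanged. \qed

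\section{Auxiliary Results}\label{app:aux}

We quote two textbook facts. Let $\mathcal A$ be a class of sets with finite VC dimension $\mathrm{vc}(\mathcal A)\ge1$. Let $\hat{\mathcal P}_t$ be the empirical law of $t$ i.i.d.\ samples from $\mathcal P$, and put $Z_t=\sup_{A\in\mathcal A}|\hat{\mathcal P}_t(A)-\mathcal P(A)|$.
\begin{itemize}[leftmargin=12pt]
\item The VC inequality states that $\E Z_t\le C_1\sqrt{\mathrm{vc}(\mathcal A)/t}$ for an absolute constant $C_1$ \cite[Theorem 8.3.23]{Ver}.
\item A function of $t$ independent variables that changes by at most $1/t$ when one variable changes has variance at most $1/(4t)$ \cite[Corollary 3.2]{BLMa}. This applies to $Z_t$.
\end{itemize}

\begin{lem}[Uniform Deviation]\label{lem:vc}
Under Assumption~\ref{ass:1}, $\E\eps_t^2\le C/t$ for all $t\ge1$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:vc}]
Let $\mathcal A$ consist of the intersections of two closed half-spaces in the space $\R^{m+1}$ of pairs $(r,a)$. Its VC dimension is finite and depends only on $m$, so the two facts give $\E Z_t^2\le C/t$. For every $p$ and $i$,
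\[
a_i\,\I(r\ge a^\top p)=\int_0^{\bar a}\Big[\I(a_i\ge y,\ r\ge a^\top p)-\I(-a_i\ge y,\ r\ge a^\top p)\Big]\,dy .
\]
Both indicators on the right are indicators of sets in $\mathcal A$. Hence $\eps_t\le2\bar a\sqrt m\,Z_t$.
\end{proof}

\end{document}
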